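# Blind Ptychography of Isolated Specimens under Unknown Partially Coherent Illumination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ptychographic data are routinely used to estimate a specimen together with an unknown, partially coherent beam. The beam is then a density operator, whose kernel depends on as many variables as the data. We prove that in the continuous, noiseless model, in any dimension, the data determine both unknowns up to a common translation under two assumptions. The specimen is isolated, meaning that it differs from free space, but only in a bounded region. The far-field intensity of the beam decays quasi-analytically, as it does for every aperture-limited or Gaussian beam. The result holds for all such pairs, with no genericity assumption and no bound on the number of coherent modes. The decay condition is sharp: for every monotone decay rate that is not quasi-analytic, uniqueness already fails with two modes. For aperture-limited beams, a raster scan at the Nyquist step and a detector slightly larger than the aperture suffice.

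When the beam is known to be coherent, we remove the decay condition. The full data of any isolated specimen determine every square-integrable beam up to translation and phase. They also determine the specimen, up to the same translation, if its transmission is nonzero almost everywhere.

The partially coherent result rests on a ratio of two parts of the data in which the beam cancels. For aperture-limited beams and passive isolated specimens, this ratio gives an explicit inversion procedure, up to one choice of sign.

## I. Introduction

In phase retrieval, one observes Fourier intensities and seeks the signal that produced them; see [1] for a survey. Ptychography supplies the missing information by moving a beam across the specimen and recording a diffraction pattern at each position. The data form a phaseless short-time Fourier transform (STFT), with the specimen as the signal and the beam as the window. The beam is seldom known, so it has to be recovered as well. This is the *blind* problem.

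Bendory, Edidin and Eldar [2] proved that a generic finite signal and a generic window are determined, up to trivial ambiguities, by a number of measurements linear in their lengths. They also noted that their model contains ambiguous pairs. Further uniqueness theorems appear in [3]–[5]. These works treat a single coherent window, under genericity assumptions or with prior information.

Real beams are only partially coherent. Since the work of Thibault and Menzel [6], it has been standard to model the beam as an unknown incoherent mixture of windows. The recovered mixture is now even used as a measurement of the beam's quantum state [7]. Whether the data determine it is far from clear. In dimension $d$, both the data and the kernel of the mixture are functions of $2d$ variables, so counting parameters leaves no room for the specimen. Indeed, the data are a convolution of two unknown functions on phase space.

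This paper answers the question for isolated specimens. Our main result, Theorem III.3, states that every isolated specimen and every mixture, of finite or infinite rank, are determined up to a translation if the diffraction pattern of the empty beam decays quasi-analytically. That pattern is itself determined by the data. Theorem III.4 shows that quasi-analyticity is the exact threshold among monotone decay rates. It also gives the exact decay required of a non-isolated specimen when the beam is aperture-limited. Corollary III.5 treats raster scans and finite detectors for aperture-limited beams.

We then consider coherent beams, as in [2]. Theorem III.6 shows that the full data of an isolated specimen determine *every* square-integrable window among coherent windows. The need for a decay condition on the beam is therefore an effect of partial coherence.

Section IV presents the mechanism behind the main result. An uncertainty principle separates the part of the data that is linear in the specimen from the part that is quadratic. After a Fourier transform, the beam cancels from their ratio. A symmetry argument then shows that this ratio and the power spectrum determine the bispectrum of the specimen. Proofs are given in Section V and Appendix B, and the classical facts we use are stated in Appendix A. All results concern exact data; we make no claim of stability under noise.

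## II. Problem formulation

Let $d\ge1$ and write $\hat f(\xi)=\int f(u)e^{-i\xi\cdot u}\,du$. A *signal* is a function
$$x=1+\phi,\qquad \phi\in L^1(\mathbb R^d)\cap L^\infty(\mathbb R^d),\quad \phi\ne0 .$$
The constant $1$ is the transmission of free space. The signal is *isolated* if $\phi$ has compact support. Neither this support nor its size is assumed known. Throughout, $a:=\hat\phi$.

A *window* is given by a finite or infinite sequence of modes $w_j\in L^2(\mathbb R^d)$ with $0<\sum_j\|w_j\|_2^2<\infty$. We identify it with the density kernel
$$\rho(u,v)=\sum_j w_j(u)\overline{w_j(v)} .$$
Every nonzero positive trace-class operator arises in this way. A window is *coherent* if it has a single mode $w$. The measurements are
$$I(s,\xi)=\sum_j\Big|\int x(u+s)\,w_j(u)\,e^{-i\xi\cdot u}\,du\Big|^2,\qquad s,\xi\in\mathbb R^d, \tag{II.1}$$
where the transforms are taken in $L^2$. Thus $I(s,\cdot)\in L^1$ for each scan position $s$. The goal is to determine $(x,\rho)$ from $I$. Primes denote quantities belonging to a second pair $(x',\rho')$.

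Convolving $I$ with a probability measure in $(s,\xi)$ amounts to averaging translated and modulated copies of $\rho$. Hence (II.1) also covers unknown vibration and unknown shift-invariant detector blur.

Besides allowing mixtures, the model differs from that of [2] in two respects. It is continuous, and the signal equals one rather than zero away from the specimen. The latter is the bright-field boundary condition, studied numerically in [8].

Let $P_{s,j}$ be the Fourier transform of $\phi(\cdot+s)w_j$. Expanding the square gives $I=I_0+I_1+I_2$, where
$$I_0=\sum_j|\hat w_j|^2,\qquad I_1=2\operatorname{Re}\sum_jP_{s,j}\overline{\hat w_j},\qquad I_2=\sum_j|P_{s,j}|^2 .$$
Here $I_0(\xi)$ is the pattern of the empty beam. The window is *aperture-limited* if $I_0$ has compact support. For $\ell=1,2$, put
$$J_\ell(t,\omega)=\int e^{-i\omega\cdot s}\Big[(2\pi)^{-d}\int I_\ell(s,\xi)e^{i\xi\cdot t}\,d\xi\Big]ds .$$
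We also define three bounded continuous functions:
$$A(t,\omega)=\int\phi(v+t)\overline{\phi(v)}e^{-i\omega\cdot v}dv,\qquad B(t,\omega)=e^{i\omega\cdot t}a(\omega)+\overline{a(-\omega)},$$
$$K(t,\omega)=\int\sum_jw_j(u+t)\overline{w_j(u)}\,e^{i\omega\cdot u}du .$$
The function $K$ determines $\rho$.

The next lemma is the Wigner distribution deconvolution identity of Rodenburg and Bates [9], split into two terms as is customary for weak specimens [10]. No term is neglected here.

**Lemma II.1.** *As $|s|\to\infty$, $I(s,\cdot)\to I_0$ in $L^1$. Hence the data determine $I_0$ and $J_1+J_2$. Moreover,*
$$J_1=BK,\qquad J_2=AK. \tag{II.2}$$

*Proof.* We have $\|I_2(s,\cdot)\|_1=(2\pi)^d\int|\phi(u+s)|^2\sum_j|w_j(u)|^2du$. This tends to zero, as one sees by approximating $\sum_j|w_j|^2$ in $L^1$ by bounded functions of compact support. By Cauchy–Schwarz, $\|I_1(s,\cdot)\|_1\to0$ as well. Next, Plancherel's theorem gives
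$$(2\pi)^{-d}\int I(s,\xi)e^{i\xi\cdot t}d\xi=\int x(u+s+t)\overline{x(u+s)}\sum_jw_j(u+t)\overline{w_j(u)}\,du. \tag{II.3}$$
Substitute $x=1+\phi$. The terms linear and quadratic in $\phi$ are continuous and integrable in $s$, and their Fourier transforms are $BK$ and $AK$. ∎

Let $\mathcal F_t$ denote the Fourier transform in $t$. Plancherel's theorem also gives
$$\mathcal F_tA=a(\xi)\overline{a(\xi-\omega)},\qquad \mathcal F_tK=k_\omega(\xi):=\sum_j\hat w_j(\xi)\overline{\hat w_j(\xi+\omega)}, \tag{II.4}$$
$$\mathcal F_tJ_1=a(\omega)k_\omega(\xi-\omega)+\overline{a(-\omega)}\,k_\omega(\xi). \tag{II.5}$$
The right-hand sides are integrable in $\xi$. Also $k_0=I_0$ and $|k_\omega(\xi)|^2\le I_0(\xi)I_0(\xi+\omega)$.

## III. Main results

We first record the trivial ambiguity. The free-space background excludes the scaling and modulation ambiguities of [2], but the origin remains arbitrary.

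**Proposition III.1.** *For every $b\in\mathbb R^d$, the pairs $(x,\rho)$ and $(x(\cdot-b),\rho(\cdot-b,\cdot-b))$ have the same measurements.*

*Proof.* Each integral in (II.1) is multiplied by $e^{-i\xi\cdot b}$. ∎

We call two such pairs *equivalent*.

**Definition III.2.** For $F\in L^1(\mathbb R^d)$, let $\tau_F(r)=\int_{|v|>r}|F(v)|\,dv$. We say that $F$ *decays quasi-analytically* if
$$\int_1^\infty\frac{\log\tau_F(r)}{r^2}\,dr=-\infty .$$

Compactly supported functions qualify. So do functions that decay exponentially, or only like $e^{-|v|/\log|v|}$.

**Theorem III.3.** *Let $(x,\rho)$ and $(x',\rho')$ have the same measurements (II.1). Assume one of the following:*

*(a) both signals are isolated, and $I_0$ decays quasi-analytically;*

*(b) $\rho$ is aperture-limited, and $|\phi|+|\phi'|$ decays quasi-analytically.*

*Then the two pairs are equivalent.*

Nothing is assumed about the competing window $\rho'$. The signals may be discontinuous, strongly scattering, or partly opaque.

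For comparison, [2] and [3] treat generic discrete pairs with a coherent window, and they also bound the number of measurements. Fannjiang and Chen [4] use a coherent random mask whose phases are approximately known. In [11] the window is known and only an additive background is not, and [12] also concerns known windows. Hohage, Karimi and Müller [13] prove uniqueness for partially coherent holography, but they assume a known coherence operator and use intensity correlations. Blind deconvolution in phase space was attempted numerically as early as [14]. We know of no earlier uniqueness theorem for an unknown window of unrestricted rank.

Both decay conditions are sharp. For a nondecreasing function $V:[0,\infty)\to[0,\infty)$, let $\mathcal D_V$ be the space of $F\in L^1$ with $\tau_F(r)=O(e^{-V(r)})$.

**Theorem III.4.** *The following are equivalent:*

1. $\int_1^\infty V(r)r^{-2}\,dr=\infty$.
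2. *Among pairs with an isolated signal and $I_0\in\mathcal D_V$, the measurements determine the pair up to equivalence.*
3. *Among pairs with $\phi\in\mathcal D_V$ and an aperture-limited window, the measurements determine the pair up to equivalence.*

*If the integral converges, statement 2 already fails for windows with two modes.*

For aperture-limited windows, part of the data is enough.

**Corollary III.5.** *Let $x,x'$ be isolated, and let $I_0,I_0'$ be supported in $\Sigma=[-\Omega,\Omega]^d$. Let $\Xi$ be an open set containing $\Sigma$. Let $\Lambda$ be either a nonempty open set or a raster $L\mathbb Z^d$ with $0<L\le\pi/(2\Omega)$. If $I=I'$ on $\Lambda\times\Xi$, then the pairs are equivalent.*

In particular, the periodic ambiguities of raster scans [2], [5] do not occur in this setting.

Our last theorem assumes coherence and places no other condition on the window.

**Theorem III.6.** *Let $x,x'$ be isolated signals and let $w,w'\in L^2(\mathbb R^d)$ be coherent windows. If $(x,w)$ and $(x',w')$ have the same measurements (II.1), then*
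$$w'=c\,w(\cdot-b)$$
*for some $b\in\mathbb R^d$ and $|c|=1$. If, in addition, $x\ne0$ almost everywhere or $w$ does not have compact support, then $x'=x(\cdot-b)$.*

The extra condition in the last sentence cannot simply be dropped. If an opaque ring is wider than the support of $w$, the phase of the enclosed region is invisible even when $w$ is known.

Theorem III.6 also fails on every raster. Take $d=1$, a step function $x$ with jumps in $L\mathbb Z$, and a nonzero smooth compactly supported $v$ that vanishes on $L\mathbb Z$. For $s\in L\mathbb Z$, the function $\psi=x(\cdot+s)v$ satisfies $x(\cdot+s)(\partial v\pm v)=\partial\psi\pm\psi$. The two windows $\partial v\pm v$ therefore give the same intensities $(1+\xi^2)|\hat\psi(\xi)|^2$, and they are not related by a translation and a phase.

One may view the unscattered beam as an unknown holographic reference. Uniqueness with an unknown reference was studied for compactly supported one-dimensional signals, under additional hypotheses, in [15] and the works cited there. For a known illumination, Maretzke [16] used entire functions to show that one hologram determines every isolated specimen.

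## IV. Recovering a signal from a window-free ratio

Suppose that $J_1$ and $J_2$ are known separately. By (II.2), wherever $J_1\ne0$,
$$H(t,\omega):=\frac{J_2(t,\omega)}{J_1(t,\omega)}=\frac{A(t,\omega)}{B(t,\omega)} . \tag{IV.1}$$
This ratio does not depend on the window. The next proposition describes what it reveals about the signal, and it needs no decay beyond integrability. Recall that the *bispectrum* of $\phi$ is $a(\omega)a(\eta)\overline{a(\omega+\eta)}$.

**Proposition IV.1.** *Let $\phi,\phi'\in L^1\cap L^2$ satisfy $|a|=|a'|$ and $AB'=A'B$. Then $\phi$ and $\phi'$ have the same bispectrum. If $a\ne0$ almost everywhere, then $\phi'$ is a translate of $\phi$.*

The passage from the bispectrum to the signal is classical; see, for instance, [17].

Usually the ratio can also be inverted directly. Put $\mu=\operatorname{Re}\int\phi$. A *passive* specimen, one with $|x|\le1$, satisfies $2\operatorname{Re}\phi\le-|\phi|^2$ and hence $\mu<0$. Whenever $\mu\ne0$, we can fix the translation by requiring $\int v\operatorname{Re}\phi(v)\,dv=0$.

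**Proposition IV.2.** *Let $x$ be isolated, with $\mu\neq0$ and the above normalization, and let $\rho$ be aperture-limited. Given the sign of $\operatorname{Im}a(0)$, the following steps recover $(x,\rho)$.*

1. *Obtain $I_2(s,\cdot)$ as the entire function that agrees with $I(s,\cdot)$ outside $\operatorname{supp}I_0$. Set $I_1=I-I_0-I_2$ and form $H$.*
2. *Compute $\mu=J_1(0,0)/(2K(0,0))$, where $K(0,0)=(2\pi)^{-d}\int I_0$. Then*
$$|a|^2=2\mu\,\mathcal F_t[H(t,0)],\qquad a(0)=\mu\pm i\sqrt{|a(0)|^2-\mu^2}.$$
3. *Obtain the entire function $a$ by integrating, from $\xi=0$, the identity*
$$\frac{\nabla\bar a}{\bar a}=-\frac{\mathcal F_t\big[\,2\mu\,\nabla_\omega H(t,0)+i\,a(0)\,t\,H(t,0)\big]}{|a|^2}. \tag{IV.2}$$
4. *Set $K=J_1/B$.*

If the sign is unknown, there are at most two candidates. By Theorem III.3, a candidate that is an isolated signal with a window and reproduces the data is equivalent to the true pair.

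## V. Proofs

### A. Proof of Proposition IV.1

Define
$$\Theta(\xi,\omega)=a'(\omega)a(\xi)\overline{a(\xi-\omega)}-a(\omega)a'(\xi)\overline{a'(\xi-\omega)} .$$
By (II.4), the value of $\mathcal F_t(AB')$ at the frequency $\xi+\omega$ is
$$a'(\omega)a(\xi)\overline{a(\xi-\omega)}+\overline{a'(-\omega)}\,a(\xi+\omega)\overline{a(\xi)} .$$
The hypothesis $AB'=A'B$ therefore reads $\Theta(\xi,\omega)+\overline{\Theta(\xi,-\omega)}=0$. In particular,
$$|\Theta(\xi,\omega)|=|\Theta(\xi,-\omega)|. \tag{V.1}$$

Write $a'=qa$ with $q$ measurable and $|q|=1$. Then
$$|\Theta(\xi,\omega)|=|a(\omega)a(\xi-\omega)a(\xi)|\;\big|q(\omega)q(\xi-\omega)-q(\xi)\big| . \tag{V.2}$$
This is the modulus of the difference of the two bispectra at $(\omega,\xi-\omega)$. It is unchanged when $\omega$ is replaced by $\xi-\omega$. Composing this reflection with (V.1) gives
$$|\Theta(\xi,\omega+\xi)|=|\Theta(\xi,-\omega)|=|\Theta(\xi,\omega)| .$$

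For $\xi\ne0$, the function $|\Theta(\xi,\cdot)|$ is thus periodic. It also tends to zero at infinity, by the Riemann–Lebesgue lemma. Hence it vanishes. By continuity $\Theta\equiv0$, so the bispectra agree.

If $a\ne0$ almost everywhere, (V.2) gives $q(\omega+\eta)=q(\omega)q(\eta)$ for almost all $(\omega,\eta)$. A unimodular measurable solution of this equation agrees almost everywhere with a character $e^{-ib\cdot\omega}$. Thus $\phi'=\phi(\cdot-b)$. ∎

### B. Proof of Theorem III.3

We repeatedly use Lemma A.1: the Fourier transform of a nonzero, quasi-analytically decaying function is nonzero almost everywhere. By Lemma II.1, $I_0=I_0'$. Under either hypothesis, both $I_0$ and $\Phi:=|\phi|+|\phi'|$ decay quasi-analytically.

**Step 1: Separating the two terms.** Fix $\omega$. By Lemma II.1, we may define
$$D(t):=J_1(t,\omega)-J_1'(t,\omega)=J_2'(t,\omega)-J_2(t,\omega).$$
The first expression and (II.5) give
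$$|\hat D(\xi)|\le C\sqrt{I_0(\xi)}\,\Big(\sqrt{I_0(\xi-\omega)}+\sqrt{I_0(\xi+\omega)}\Big).$$
The second expression and (II.2) give
$$|D(t)|\le C\int\Phi(v+t)\Phi(v)\,dv .$$
Consequently, with another constant $C$,
$$\tau_{\hat D}(r)\le C\,\tau_{I_0}(r)^{1/2},\qquad \tau_D(r)\le C\,\tau_\Phi(r/2).$$

In case (a), $D$ has compact support and $\hat D$ decays quasi-analytically. In case (b), the roles are reversed. In both cases Lemma A.1 gives $D=0$. Therefore
$$BK=B'K',\qquad AK=A'K'. \tag{V.3}$$

**Step 2: The power spectrum.** Both $K(\cdot,0)$ and $K'(\cdot,0)$ equal the inverse Fourier transform of $I_0$, which is nonzero almost everywhere by Lemma A.1. Hence (V.3) gives $A(\cdot,0)=A'(\cdot,0)$. By (II.4), $|a|=|a'|$.

**Step 3: Eliminating the windows.** By (V.3),
$$K\,(AB'-A'B)=A'K'B'-A'B'K'=0 .$$
Fix $t$ with $K(t,0)\ne0$. Then $(AB'-A'B)(t,\omega)=0$ for $\omega$ near the origin. As a function of $\omega$, this expression is the Fourier transform of
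$$\big(\phi(\cdot+t)\bar\phi\big)*\big(\phi'(\cdot+t)+\overline{\phi'}\big)-\big(\phi'(\cdot+t)\overline{\phi'}\big)*\big(\phi(\cdot+t)+\bar\phi\big).$$
The tail of this function is at most $C\tau_\Phi(r/3)$ for large $r$, so it vanishes by Lemma A.1. This holds for almost every $t$. By continuity, $AB'=A'B$ everywhere.

**Step 4: Conclusion.** Lemma A.1 shows that $a\ne0$ almost everywhere. By Proposition IV.1, $\phi'$ is a translate of $\phi$. By Proposition III.1, we may assume $\phi'=\phi$. Then (V.3) gives $B(K-K')=0$.

If $\omega\ne0$ and $a(\omega)\ne0$, the zeros of $B(\cdot,\omega)$ lie in countably many hyperplanes. So $B\ne0$ almost everywhere. It follows that $K=K'$ and $\rho=\rho'$. ∎

### C. Proof of Theorem III.4

Suppose the integral diverges. Then every element of $\mathcal D_V$ decays quasi-analytically, and $\mathcal D_V$ is closed under sums and absolute values. Statements 2 and 3 follow from Theorem III.3.

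Suppose it converges. Lemma A.2 provides a nonzero continuous $g$, supported in the unit ball, with
$$|\hat g(\xi)|\le Ce^{-V(|\xi|)}(1+|\xi|)^{-d-1}.$$
Both $\hat g$ and $|\hat g|^2$ belong to $\mathcal D_V$.

*Failure of statement 2.* Fix $h\in\mathbb R^d$ with $|h|>4$. Consider
$$\phi=g+g(\cdot-h)\quad\text{with modes}\quad g,\ g(\cdot+2h),$$
$$\phi'=g+g(\cdot-2h)\quad\text{with modes}\quad g,\ g(\cdot+h).$$
Both pairs have $I_0=2|\hat g|^2$. Write the measurements of the signal $1+g$ with the coherent window $g$ as $|\hat g(\xi)|^2+Y(s,\xi)$. In either pair, each mode meets at most one copy of $g$ in the signal at any scan position. Hence both pairs have the measurements
$$2|\hat g(\xi)|^2+\sum_{n=0}^3Y(s-nh,\xi).$$
The supports of $\phi$ and $\phi'$ have different widths in the direction $h$, so the pairs are not equivalent. This exchange of the factors of $(1+z)(1+z^2)$ adapts the sparse example in [2, Sec. III].

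*Failure of statement 3.* Take any aperture-limited window. By (II.4), $K(t,\omega)=0$ for $\omega$ outside some ball. Let $\phi(v)=e^{i\nu\cdot v}\hat g(v)$, so that $a$ is supported in the unit ball about $\nu$. For large $|\nu|$ we have $BK=0$, and thus $I_1=0$. The signals $1+\phi$ and $1-\phi$ then give the same data. But a nonzero integrable function is never a translate of its negative. ∎

### D. Proof of Corollary III.5

By (II.3), $I_2(s,\cdot)$ is the Fourier transform of a bounded function of $t$ with compact support. It is therefore entire, and it equals $I(s,\cdot)$ outside $\Sigma$. For $s\in\Lambda$, agreement on the nonempty open set $\Xi\setminus\Sigma$ gives $I_2(s,\cdot)=I_2'(s,\cdot)$. Hence $I(s,\cdot)=I'(s,\cdot)$ on all of $\mathbb R^d$.

Now fix $t$. As a function of $s$, (II.3) is a constant plus a continuous integrable function with Fourier transform $(A+B)K$. By (II.4), this transform is supported in $[-2\Omega,2\Omega]^d$.

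If $\Lambda$ is open, (II.3) is determined for all $s$ by analyticity. If $\Lambda$ is a raster, the constant is the limit of the samples at infinity, and the sampling theorem determines the rest. In both cases $I=I'$ for all $s$, and Theorem III.3 applies. ∎

### E. Proof of Proposition IV.2

Step 1 was justified in Section V-D. We have $B(t,0)=2\mu\ne0$, and $K(t,0)\neq0$ for almost every $t$. For such $t$, the ratio $H(t,\cdot)=A/B$ is defined and smooth near $\omega=0$. Step 2 follows from (II.2) and (II.4).

The normalization gives
$$\nabla_\omega B(t,0)=i\,a(0)\,t-2i\int v\operatorname{Re}\phi(v)\,dv=i\,a(0)\,t .$$
Differentiating $A=HB$ shows that the bracket in (IV.2) equals $\nabla_\omega A(t,0)$. By (II.4), its Fourier transform is $-a\nabla\bar a$. This proves (IV.2), which determines $a$ near the origin because $a(0)\ne0$, and hence everywhere. Step 4 is valid since $B\ne0$ almost everywhere. ∎

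### F. Proof of Theorem III.6

Let $\mathcal E_d$ be the ring of Fourier transforms of compactly supported complex measures on $\mathbb R^d$, viewed as entire functions. Let $\mathcal M_d$ be its field of fractions. Both are closed under translations and under $F\mapsto F^*$, where $F^*(\zeta)=\overline{F(\bar\zeta)}$. A measurable function on $\mathbb R^d$ is said to belong to $\mathcal M_d$ if it agrees almost everywhere with an element of $\mathcal M_d$.

Put $\gamma=\hat w$, $\gamma'=\widehat{w'}$ and $q=a'/a\in\mathcal M_d$. Let $P_s\in\mathcal E_d$ be the Fourier transform of $\phi(\cdot+s)w$. Lemma II.1 gives $|\gamma|=|\gamma'|$. So for every $s$,
$$P_s\bar\gamma+P_s^*\gamma-P_s'\overline{\gamma'}-P_s'^*\gamma'=P_s'P_s'^*-P_sP_s^*\quad\text{a.e.} \tag{V.4}$$
We must show that $\gamma'$ is $\gamma$ times an *exponential*, meaning a function $ce^{-ib\cdot\xi}$ with $b$ real. Then $|c|=1$ automatically.

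**Step 1: Either this holds, or $\gamma,\gamma'\in\mathcal M_d$.** If the vectors $(P_s,P_s^*,P_s',P_s'^*)$ span $\mathcal M_d^4$, then Cramer's rule applied to four of the equations (V.4) gives $\gamma,\gamma'\in\mathcal M_d$.

Otherwise, these vectors satisfy a common nontrivial linear relation with coefficients in $\mathcal E_d$. Multiply the relation by $1$ or by $i$ and take real parts. At least one of the two results is nontrivial. We obtain $\alpha,\alpha'\in\mathcal E_d$, not both zero, such that
$$G_s:=\alpha P_s-\alpha'P_s'$$
is purely imaginary on $\mathbb R^d$ for every $s$. By symmetry between the pairs, assume $\alpha\ne0$.

The inverse transform of $G_s$ is supported in a ball of some fixed radius $R$ about $-s$. That of $G_s^*=-G_s$ is supported in the ball of radius $R$ about $s$. Hence $G_s=0$ for $|s|>R$. It follows that
$$U(\xi,\omega):=\int G_s(\xi)e^{-i\omega\cdot s}ds$$
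belongs to $\mathcal E_d$ as a function of $\xi$, for each real $\omega$. Since $G_s$ is imaginary, $|U(\xi,\omega)|=|U(\xi,-\omega)|$ for real $\xi$.

The function $s\mapsto P_s(\xi)$ is a convolution, with Fourier transform $a(\omega)\gamma(\xi-\omega)$. Thus, for almost all $(\eta,\omega)$,
$$\alpha(\eta+\omega)a(\omega)\,\gamma(\eta)-\alpha'(\eta+\omega)a'(\omega)\,\gamma'(\eta)=U(\eta+\omega,\omega). \tag{V.5}$$
For almost every $\omega$, this is a linear equation for $\gamma,\gamma'$ over $\mathcal M_d$. If two of these equations have independent left-hand sides, then again $\gamma,\gamma'\in\mathcal M_d$.

If not, put $\sigma=\alpha'/\alpha$. Then $\sigma(\eta+\omega)q(\omega)$ does not depend on $\omega$. Either $\sigma=0$, or logarithmic differentiation in $\omega$ gives
$$\nabla\log\sigma(\eta+\omega)=-\nabla\log q(\omega).$$
In the latter case both sides are constant, so $\sigma=c_1e^{ib\cdot\xi}$ and $q=c_2e^{-ib\cdot\omega}$. The vector $b$ is real by (F1) of Appendix A.

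In either case, for some $c\in\mathbb C$ and real $b$, (V.5) becomes
$$U(\xi,\omega)=\alpha(\xi)a(\omega)\,\delta(\xi-\omega),\qquad \delta(\eta):=\gamma(\eta)-ce^{ib\cdot\eta}\gamma'(\eta)\in L^2 .$$
Therefore $|a(\omega)||\delta(\xi-\omega)|=|a(-\omega)||\delta(\xi+\omega)|$ almost everywhere. Suppose $\delta\ne0$. Taking $L^2$ norms in $\xi$ gives $|a(\omega)|=|a(-\omega)|$. Then $|\delta|$ has period $2\omega$ for almost every $\omega$, which is impossible in $L^2$. So $\delta=0$, and $\gamma'$ is $\gamma$ times an exponential.

**Step 2: The meromorphic case.** The remaining case is settled by the following proposition, proved in Appendix B.

**Proposition V.1.** *Under the hypotheses of Theorem III.6, if $\gamma,\gamma'\in\mathcal M_d$, then $\gamma'/\gamma$ is an exponential.*

**Step 3: The signal.** We may now assume $w'=w$. Then $(A+B-A'-B')K=0$, and the first factor is entire in $\omega$. Consequently
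$$x(v+t)\overline{x(v)}=x'(v+t)\overline{x'(v)}\quad\text{for almost every }v \tag{V.6}$$
whenever $t$ lies in the set $\mathcal T=\{t:\int|w(u+t)w(u)|\,du>0\}$. This set is a neighborhood of the origin. In particular, $|x|=|x'|$.

Suppose $x\ne0$ almost everywhere. Then (V.6) says that the unimodular function $x'/x$ is invariant under all small translations. It is therefore constant, and it equals one outside a bounded set.

Suppose instead that $w$ does not have compact support. Then $\mathcal T$ is unbounded. Choose $t\in\mathcal T$ longer than the diameter of $\operatorname{supp}\phi\cup\operatorname{supp}\phi'$. For $v$ in that union, $x(v+t)=x'(v+t)=1$, so (V.6) gives $x(v)=x'(v)$. ∎

## Appendix

### A. Background on Fourier transforms and entire functions

**Lemma A.1.** *If $F\in L^1(\mathbb R^d)$ decays quasi-analytically and $\hat F$ vanishes on a set of positive measure, then $F=0$.*

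*Proof.* For finite complex measures on $\mathbb R$, with tails measured in total variation, this is Beurling's theorem [18, Ch. VII]. In higher dimensions, fix any point $t_0$. By polar coordinates, some line $t_0+\mathbb R\theta$, $|\theta|=1$, meets the zero set of $\hat F$ in positive length. On that line, $\hat F$ is the transform of the image of the measure $F(v)e^{-it_0\cdot v}dv$ under $v\mapsto\theta\cdot v$. The tails of this image are at most $\tau_F$. So the image is zero, and $\hat F(t_0)=0$. ∎

Quasi-analytic decay passes from $F$ to $G$ whenever $\tau_G(r)\le C\tau_F(cr)^p$ for large $r$, with $c,p>0$.

**Lemma A.2.** *Let $V\ge0$ be nondecreasing with $\int_1^\infty V(r)r^{-2}dr<\infty$. Then there is a nonzero continuous $g$, supported in the unit ball, with $|\hat g(\xi)|\le Ce^{-V(|\xi|)}(1+|\xi|)^{-d-1}$.*

In one dimension this is the classical construction of Paley and Wiener, which allows arbitrarily small support [18, Ch. IV]. For general $d$, apply it to the rate $V(\sqrt d\,r)+(d+1)\log(1+r)$ and take a tensor product.

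Call $F\in\mathcal E_1$ *$\varepsilon$-thin* if its measure is supported in $[-\varepsilon,\varepsilon]$. Call a meromorphic function on $\mathbb C$ *slow* if its Nevanlinna characteristic is $o(r)$. We use the following standard facts [18]–[20].

**(F1)** A nonzero $F\in\mathcal M_1$ satisfies $\int_{\mathbb R}\big|\log|F(\xi)|\big|(1+\xi^2)^{-1}d\xi<\infty$. Its zeros satisfy the Blaschke condition $\sum|\operatorname{Im}z|/(1+|z|^2)<\infty$. By restriction to lines, $e^{ib\cdot\xi}\in\mathcal M_d$ forces $b\in\mathbb R^d$.

**(F2)** An element of $\mathcal M_1$ with neither zeros nor poles is an exponential.

**(F3)** A function that is a quotient of two $\varepsilon$-thin functions for every $\varepsilon>0$ is slow. Slow functions form a field that contains the rational functions. A nonzero slow function has $o(r)$ zeros in $|z|\le r$. An entire slow function has exponential type zero. It is therefore constant if it has no zeros, and it vanishes if it lies in $L^2(\mathbb R)$.

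**(F4)** Let $F=\alpha/\beta$ with $\alpha,\beta$ both $R$-thin. If $F\in L^2(\mathbb R)$ and $F$ has no poles in the lower half-plane, then its inverse transform is supported in $[-2R,\infty)$.

To see this, factor the bounded function $e^{-iRz}\beta$ in the lower half-plane. Since it is entire, it is the product of a Blaschke product, an outer function and $e^{-i\kappa z}$ with $0\le\kappa\le2R$. The Blaschke product divides $e^{-iRz}\alpha$. So $e^{-i\kappa z}F$ is in the Smirnov class and has $L^2$ boundary values. It lies in $H^2$, and the Paley–Wiener theorem gives the claim.

**(F5)** (Titchmarsh.) For nonzero compactly supported $f,g\in L^1(\mathbb R)$,
$$\max\operatorname{supp}(f*g)=\max\operatorname{supp}f+\max\operatorname{supp}g .$$

### B. Proof of Proposition V.1

Let $m=\gamma'/\gamma$, so that $mm^*=1$. Suppose that $m$ is not an exponential. Then the Hessian of $\log m$ is not identically zero. After a rotation, we may assume $\partial_1^2\log m\not\equiv0$.

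Write $\xi=(z,y)$ with $y\in\mathbb R^{d-1}$, and let $F_y(z)=F(z,y)$. Fix numerators and denominators in $\mathcal E_d$ for $\gamma$ and $\gamma'$. Call $y$ *good* if:

- none of these four functions vanishes identically on $\mathbb C\times\{y\}$;
- $\gamma_y,\gamma_y'\in L^2(\mathbb R)$;
- $m_y$ is not an exponential.

Almost every $y$ is good. When $d=1$ there is a single line, and it is good. For good $y$, the poles of $m_y$ are the conjugates of its zeros. By (F2), $m_y$ therefore has at least one zero.

**Step 1: The poles.** Fix a real $\omega$. The function $J_1-J_1'=J_2'-J_2$ has compact support in $t$, so its Fourier transform is entire. By (II.5), with $\xi=\eta+\omega$, the following function of $\eta$ is thus entire:
$$
\begin{aligned}
&a(\omega)\,\gamma(\eta)\,\gamma'^*(\eta+\omega)\,\big[m(\eta+\omega)-q(\omega)m(\eta)\big]\\
&\quad+\overline{a(-\omega)}\,\gamma(\eta+\omega)\gamma^*(\eta+2\omega)-\overline{a'(-\omega)}\,\gamma'(\eta+\omega)\gamma'^*(\eta+2\omega).
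\end{aligned}\tag{B.1}
$$
Here we assumed $a(\omega)\ne0$ and used $\gamma^*/\gamma'^*=m$.

Call $\zeta=(z_0,y)$ a *pole point* if $y$ is good and $z_0$ is a pole of $\gamma_y$ or $\gamma_y'$. Let $n$ be the larger of the two orders. We claim that $n=1$ and that $m(\zeta+\cdot)$ is a nonzero constant multiple of $q$. The claim is symmetric in the two pairs, so assume that $\gamma_y$ has order $n$. Then $m_y$ is regular at $z_0$.

For almost every real $\omega$, the fixed numerators and denominators, and their images under $*$, are nonzero at $\zeta+\omega$ and $\zeta+2\omega$. Restrict (B.1) to $\eta=(z,y)$. Its second line is regular at $z_0$, so the bracket must vanish there to order at least $n$. This gives
$$m(\zeta+\omega)=m_y(z_0)\,q(\omega)$$
for almost every real $\omega$, and hence identically. If $n\ge2$, we also get $\partial_1m(\zeta+\omega)=(\partial_zm_y)(z_0)\,q(\omega)$. Then $\partial_1\log m$ is constant, contrary to our choice of coordinates. This proves the claim.

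Now let $\zeta=(z_0,y)$ and $\tilde\zeta=(\tilde z_0,\tilde y)$ be pole points, and put $\lambda=\zeta-\tilde\zeta$. By the claim, $m(\cdot+\lambda)$ is a constant multiple of $m$. Since $m^*=1/m$, the same holds with $\bar\lambda$ in place of $\lambda$. It therefore holds with
$$\lambda-\bar\lambda=(2i\operatorname{Im}(z_0-\tilde z_0),0).$$
So the nonempty zero set of $m_y$ is invariant under translation by $2i\operatorname{Im}(z_0-\tilde z_0)$. An infinite vertical progression violates the Blaschke condition in (F1). We conclude:

1. All poles on good lines are simple and have the same imaginary part.
2. If one good line carries two distinct pole points, then the zero set of $m_y$ is invariant under a nonzero real translation. In that case $m_y$ is not slow, by (F3).

There are no real poles, since $\gamma_y,\gamma'_y\in L^2$. After replacing $u$ by $-u$ in both pairs if necessary, there are no poles in the lower half-plane. By (F4), with the same $R$ for all good $y$, both windows are supported in a half-space $u_1\ge-2R$.

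**Step 2: Scan positions near first contact.** Apply Proposition III.1 to each pair separately, so that the infimum of $u_1$ over the support of each window is zero. This multiplies $\gamma$ and $\gamma'$ by exponentials and preserves the two conclusions above.

Let $h$ and $h'$ be the maxima of $u_1$ over $\operatorname{supp}\phi$ and $\operatorname{supp}\phi'$. By symmetry, assume $h\ge h'$. For rational $\varepsilon>0$, put
$$S_\varepsilon=\{s\in\mathbb Q^d:s_1>h-\varepsilon\},\qquad E_s=P_s\gamma^*-P_s'\gamma'^* .$$

For $s\in S_\varepsilon$, the inverse transforms of $P_s$ and $P_s'$ are supported in $0\le u_1\le\varepsilon$. Hence that of $E_s\in L^2$ is supported in $u_1\le\varepsilon$, and that of $E_s^*$ in $u_1\ge-\varepsilon$. By (V.4), that of $E_s+E_s^*$ is supported in $|u_1|\le\varepsilon$. It follows that the inverse transform of $E_s$ itself is supported in $|u_1|\le\varepsilon$.

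By Fubini's theorem, we can fix a good $y$ such that the restrictions of $P_s$, $P_s'$ and $E_s$ to its line are $\varepsilon$-thin for all rational $\varepsilon>0$ and all $s\in S_\varepsilon$.

We claim that for each $\varepsilon$, the functions $P_s(\cdot,y)$ with $s\in S_\varepsilon$ have no common zero. Fix $z\in\mathbb C$. For $s_1>h-\varepsilon$ we have $P_s(z,y)=(\phi*f)(s)$, where
$$f(u)=w(-u)\,e^{i(z,y)\cdot u}\,\mathbf 1_{\{u_1>-\varepsilon\}} .$$
This is a nonzero $L^2$ function supported in $-\varepsilon\le u_1\le0$.

Take Fourier transforms in the last $d-1$ variables, and denote the resulting slices by $\phi_\nu$ and $f_\nu$. For each $\kappa>0$, the function $\nu\mapsto\int_{h-\kappa}^h|\phi_\nu|^2$ is real analytic and not identically zero. So $\max\operatorname{supp}\phi_\nu=h$ for almost every $\nu$. Also $f_\nu\ne0$ on a set of positive measure, and there $\max\operatorname{supp}f_\nu>-\varepsilon$. By (F5), the continuous function $\phi*f$ does not vanish identically on $s_1>h-\varepsilon$. It is therefore nonzero at some point of $S_\varepsilon$, which proves the claim. If $h'=h$, the claim holds for the $P_s'$ as well.

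**Step 3: A cross-relation.** From now on, all functions are restricted to the chosen line. As in multichannel blind deconvolution [21], we eliminate one unknown between two scan positions. For $s,\tilde s\in S_\varepsilon$, let $\Delta=P_sP'_{\tilde s}-P_{\tilde s}P'_s$. Then
$$\Delta\,\gamma^*=P'_{\tilde s}E_s-P'_sE_{\tilde s},\qquad \Delta\,\gamma'^*=P_{\tilde s}E_s-P_sE_{\tilde s}. \tag{B.2}$$
The function $\Delta$ and both right-hand sides are $2\varepsilon$-thin.

Suppose first that for every $\varepsilon$, some such $\Delta$ is not identically zero. By (B.2) and (F3), the functions $\gamma$, $\gamma'$ and $m$ are slow. By Step 1, $\gamma$ and $\gamma'$ together have at most one pole $z_0$, which is simple and not real. Subtracting the principal part from either function leaves a slow entire function in $L^2(\mathbb R)$, which must vanish. Since $\gamma$ and $\gamma'$ are nonzero, both are multiples of $1/(z-z_0)$. Then $m$ is constant on the line, which contradicts the goodness of $y$.

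Suppose instead that for some $\varepsilon_0$, every such $\Delta$ vanishes. Then there is a meromorphic function $Q$ with $P'_s=QP_s$ for all $s\in S_{\varepsilon_0}$. By the claim in Step 2, $Q$ is entire. Taking $s\in S_\varepsilon$ with $\varepsilon$ arbitrarily small shows that $Q$ is slow.

If $h'<h$, then $P'_s=0$ on $S_\varepsilon$ for small $\varepsilon$, so $Q=0$. If $h'=h$, then the $P'_s$ have no common zero, so $Q$ has no zeros. In both cases $Q$ is constant, by (F3).

Finally, for all $s\in S_{\varepsilon_0}$,
$$P_s\,(\gamma^*-Q\gamma'^*)=E_s .$$
The same reasoning shows that $\gamma^*-Q\gamma'^*$ is entire and slow. It lies in $L^2(\mathbb R)$, so it vanishes. Thus $m$ is again constant on the line, a contradiction. ∎
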